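# Stacking Can Diverge: A Sharp Smoothness Threshold for Nonlinear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking grows a residual network one block at a time and starts each new block as a scaled copy of its predecessor. Agarwal, Awasthi, Kale and Zhao proved that, near the optimum, this gives Nesterov's accelerated rate for deep linear networks, and they conjectured acceleration for nonlinear networks. We show that in their model the conjecture fails, even locally. On a least-squares problem with Gaussian inputs, stacking can start arbitrarily close to the optimum and drive the loss to infinity exponentially fast. We find the exact worst-case rate of divergence, and the threshold number of derivatives of the initial error that must be small to prevent it in every dimension. For condition number $\kappa$ and Nesterov's momentum, the threshold is $\sqrt\kappa\,\log\frac{1+\sqrt2}{2}+O(1)$. With a constant fraction fewer derivatives, no constant momentum guarantees a speedup of more than $2+o(1)$ over zero initialization.

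## 1 Introduction

Deep residual networks are often trained in stages, with new blocks added at each stage. *Stacking* initializes the new blocks by copying trained ones, and it substantially reduces the cost of training transformers [GHL+19, RMK+23].

Agarwal, Awasthi, Kale and Zhao [AAKZ24] proposed an explanation. They model each stage as one gradient step in function space. Zero initialization then gives gradient descent, while a copy of the last block, scaled by $\beta$, acts like momentum. For deep linear networks started near a nonsingular optimum, they prove the rate $\exp(-\tilde\Omega(T/\sqrt\kappa))$ after $T$ stages.

In general, stacking differs from Nesterov's method [Nes83] in one place. The copied block is evaluated on the outputs of the current network $F_t$, although it was fitted on those of $F_{t-1}$. The authors of [AAKZ24] conjecture that acceleration survives this change, because the two networks become close near the optimum. They leave the question open and anticipate that further assumptions will be needed.

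We determine how far their local theorem extends to nonlinear networks under the squared loss. Our contributions are the following.

1. We construct instances on which stacking diverges from starting points arbitrarily close to the optimum in $C^k$ (Theorem 3.1). Every residual layer is a volume-preserving diffeomorphism, so the updates are always uniquely defined. For any fixed $k$ and large $\kappa$, the loss eventually exceeds $1.45^T$. This holds both for Nesterov's value of $\beta$ and for plain copying, $\beta=1$.

2. We show that the construction is optimal in its growth rate and in its smoothness. Let $\rho$ be the spectral radius of Nesterov's iteration matrix, and let $\Gamma$ be the spectral radius of its entrywise absolute value, each maximized over the admissible curvatures. The error never grows faster than $\Gamma^T$. If $\Gamma\rho^{k-1}>1$, it can grow at any smaller exponential rate. If $\Gamma\rho^{k-1}<1$, stacking converges locally at Nesterov's rate (Theorem 4.1).

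3. We deduce that the best guaranteed speedup over zero initialization jumps from $2$ to $\sqrt\kappa$ as $k$ passes about $0.188\sqrt\kappa$ (Corollary 4.3). If only the values of the initial error are controlled, no schedule of momenta guarantees any speedup, even in dimension two (Proposition 2.1).

### 1.1 Related work

The closest work is [AAKZ24], whose model we use throughout. Their linear theorem rests on a lemma that Nesterov's method tolerates relative errors of order $\kappa^{-2}$ in its momentum. Our examples show that, for nonlinear blocks, a good start does not keep these errors small. We know of no earlier lower bound for this model. Han et al. [HZD+26] study whether duplicating layers preserves predictions and descent directions at large depth, which is a different question.

Attia and Koren [AK21] showed that nearby runs of Nesterov's method can separate exponentially fast on a nonquadratic convex function, although both runs minimize it. Devolder, Glineur and Nesterov [DGN14] showed that accelerated methods accumulate oracle errors. In our examples the loss is quadratic, the gradients are exact, and the loss itself diverges. Momentum methods on Lie groups and diffeomorphism groups are studied in [KT24, SY18].

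Several of our tools have classical sources. The amplification comes from a weighted form of the Rudin–Shapiro recursion [Sha51, Rud59]. The use of compact families of power series with coefficients in $\{-1,0,1\}$ comes from work on Bernoulli convolutions [Sol95]. Triangular volume-preserving layers appear in [DKB14]. The upper bound uses composition and interpolation estimates in the style of Moser [Mos66].

## 2 Stagewise training as a sum over paths

**Preliminaries.** Fix $\kappa>1$ and a symmetric $d\times d$ matrix $H$ with spectrum in $[1/\kappa,1]$. The loss of a predictor $F:\mathbb R^d\to\mathbb R^d$ is
$$\ell(F)=\tfrac12\,\mathbb E_{x\sim N(0,I_d)}\big[(F(x)-x)^\top H(F(x)-x)\big].$$
On $\mathcal L_2$, this loss is $1$-smooth and $1/\kappa$-strongly convex. Its minimizer is the identity map $I$, and $\nabla\ell(F)=H(F-I)$. After a rotation we may assume that $H$ is diagonal. We call its entries the *curvatures* of the coordinates.

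We write $[u]_j=\sup_x\|D^ju(x)\|$ and $\|u\|_{C^k}=\max_{0\le j\le k}[u]_j$. Logarithms are natural.

**Stacking updates.** Starting from a network $F_0$, stage $t$ adds a block $f_t$, so that $F_t=(I+f_t)\circ F_{t-1}$. Put $F_{-1}=F_0$ and $f_0=0$. For $\beta\in[0,1]$, the update of [AAKZ24], with step size equal to the inverse smoothness constant, is
$$F^0_{t+1}=F_t+\beta f_t\circ F_t,\qquad F_{t+1}=F^0_{t+1}-\nabla\ell(F^0_{t+1}).\tag{1}$$
As in their linear theorem, the first stage is a plain gradient step. A run is *well defined* if every $F_t$ is a homeomorphism. In that case $f_t=F_t\circ F_{t-1}^{-1}-I$ is determined at every point.

The identity target is only a normalization. Replacing every $F_t$ by $F_t\circ W^*$ leaves the blocks unchanged, and our proofs then apply to any invertible linear target $W^*$.

Call $F$ *triangular* if the $i$th coordinate of $F-I$ depends only on $x_1,\dots,x_{i-1}$. Triangular $C^k$ maps form a group of volume-preserving diffeomorphisms, and (1) preserves this class. Hence every run from such a map is well defined.

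**Stacking is Nesterov's method with displaced momentum.** Define
$$E_t=F_t-I,\qquad V_t=E_t-E_{t-1},\qquad \phi_t=F_{t-1}^{-1}\circ F_t.$$
Then $f_t\circ F_t=V_t\circ\phi_t$. In a coordinate $i$ of curvature $\lambda$, with $q=1-\lambda$, update (1) becomes
$$\begin{pmatrix}E^i_{t+1}\\V^i_{t+1}\end{pmatrix}=M_\lambda\begin{pmatrix}E^i_t\\V^i_t\circ\phi_t\end{pmatrix},\qquad M_\lambda=\begin{pmatrix}q&\beta q\\-\lambda&\beta q\end{pmatrix}.\tag{2}$$
Nesterov's method is the same recursion without $\phi_t$.

Index the rows and columns of $M_\lambda$ by $0$ and $1$. If $E_0^i$ is a constant $a$, the displacement has no effect, and $V_t^i=a\,\delta_t(\lambda)$, where
$$\delta_t(\lambda):=(M_\lambda^t)_{10}=(M_\lambda^t)_{00}-(M_\lambda^{t-1})_{00}\qquad(t\ge1).$$

For a word $\omega\in\{0,1\}^T$, set $\omega_0=0$ and
$$\phi_\omega=\phi_1^{\omega_1}\circ\cdots\circ\phi_T^{\omega_T},\qquad c_\omega=\prod_{t=1}^T(M_\lambda)_{\omega_t\omega_{t-1}},$$
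where $\phi^0=I$ and $\phi^1=\phi$. Induction on (2) gives
$$E^i_T=\sum_{\omega:\,\omega_T=0}c_\omega\,E^i_0\circ\phi_\omega,\qquad V^i_T\circ\phi_T=\sum_{\omega:\,\omega_T=1}c_\omega\,E^i_0\circ\phi_\omega.\tag{3}$$

In Nesterov's method, all the terms read the initial error at one point, and their signs produce cancellation. Stacking can read it at $2^T$ different points. Without cancellation, the total weight is
$$\sum_{\omega:\,\omega_T=0}|c_\omega|=(|M_\lambda|^T)_{00},\tag{4}$$
where $|M_\lambda|$ is the entrywise absolute value.

**Uniform closeness does not give acceleration.** Expansion (3) also holds for a schedule $\beta_t$, with one matrix for each stage. This gives a first lower bound, which matches the guarantee of gradient descent up to a factor of two.

**Proposition 2.1.** *For every schedule $\beta_t\in[0,1]$, every $T\ge1$ and every $\varepsilon>0$, there are an instance with $d=2$ and a smooth triangular $F_0\ne I$ such that $\|F_0-I\|_{C^0}\le\varepsilon$ and*
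$$\ell(F_T)\ge\tfrac12(1-1/\kappa)^{2T}\,\ell(F_0).$$

*Proof.* The steps $\delta_t(\lambda)$ for this schedule are polynomials that vanish at $0$. They satisfy $\delta_1'(0)=-1$ and $\delta_{t+1}'(0)=-1+\beta_t\delta_t'(0)\le-1$. Thus no nonempty subset sum of $\delta_1,\dots,\delta_T$ is the zero polynomial. Choose $\lambda\in[1/\kappa,1]$ at which none of these sums vanishes.

Take $H=\operatorname{diag}(\lambda,1/\kappa)$ and
$$F_0(x_1,x_2)=\big(x_1+a,\ x_2+\tfrac\varepsilon2\cos(\xi x_1/a)\big).$$
The map $\phi_t$ shifts $x_1$ by $a\delta_t(\lambda)$. By (3), the second coordinate of $E_T$ is $\frac\varepsilon2\operatorname{Re}(p(\xi)e^{i\xi x_1/a})$, where
$$p(\xi)=\sum_{\omega:\,\omega_T=0}c_\omega\exp\Big(i\xi\sum_t\omega_t\delta_t(\lambda)\Big).$$
Only the zero word has frequency zero, so the mean of $p$ over $[0,R]$ tends to $(1-1/\kappa)^T$ as $R\to\infty$. Fix $\xi>0$ with $|p(\xi)|\ge0.9(1-1/\kappa)^T$. As $a\to0$, the Riemann–Lebesgue lemma gives $\ell(F_T)/\ell(F_0)\to|p(\xi)|^2$. ∎

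This initial error has large derivatives. The next section obtains divergence from errors whose derivatives are small.

## 3 Divergence of nonlinear residual networks under stacking

**Setup.** From now on $\beta$ is constant. Let $r(\lambda)$ and $\Gamma(\lambda)$ be the spectral radii of $M_\lambda$ and $|M_\lambda|$, and put
$$\rho=\max_{\lambda\in[1/\kappa,1]}r(\lambda),\qquad\Gamma=\max_{\lambda\in[1/\kappa,1]}\Gamma(\lambda).$$

The eigenvalues $z_\pm$ of $M_\lambda$ are the roots of $z^2-q(1+\beta)z+\beta q$. The quadratic formula shows that $r$ decreases strictly from $r(0)=1$ to $r(1)=0$. Thus $\rho=r(1/\kappa)<1$. This is the worst-case rate of Nesterov's method with momentum $\beta$ on our problems. Stacking has the same worst-case rate when $F_0$ is a translation.

The characteristic polynomial of $|M_\lambda|$ takes the value $\lambda(1-2\beta q)$ at $1$, and its smaller root is below $1$. Hence
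$$\Gamma-1\ \text{ has the same sign as }\ \beta(1-1/\kappa)-\tfrac12.\tag{5}$$

A diagonal entry of a nonnegative matrix is at most its spectral radius. By (3) and (4), every well-defined run with bounded initial error therefore satisfies
$$[E^i_T]_0\le\Gamma^T[E^i_0]_0,\qquad\text{so}\qquad\ell(F_T)=O(\Gamma^{2T}).\tag{6}$$

**Exponential divergence for stacking updates.** Our main theorem shows that the exponent in (6) cannot be improved, even arbitrarily near the optimum.

**Theorem 3.1.** *Let $k\ge1$ be an integer with $\Gamma\rho^{k-1}>1$, and let $1<\gamma<\Gamma$. There are a dimension $d$ and a diagonal matrix $H$, with extreme eigenvalues $1/\kappa$ and $1$, for which the following holds. For every $\varepsilon>0$, some triangular $C^k$ map $F_0$ satisfies $\|F_0-I\|_{C^k}\le\varepsilon$ and*
$$\ell(F_T)\ge\gamma^{2T}\qquad\text{for all sufficiently large }T.$$

The dimension and the loss do not depend on $\varepsilon$ or $T$. Gradient descent and Nesterov's method both converge from the same $F_0$.

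To remove the cancellation in (3), we must keep the points $\phi_\omega(x)$ far apart, for many inputs $x$. Given a triangular run on $\mathbb R^n$ and a set $A\subset\mathbb R^n$, define
$$K_T=\bigcup_{S\ge0}\ \bigcup_{\sigma\in\{0,1\}^S}\phi_{T+1}^{\sigma_1}\circ\cdots\circ\phi_{T+S}^{\sigma_S}(A).$$
Then $A\subset K_T$ and $K_T=K_{T+1}\cup\phi_{T+1}(K_{T+1})$. The sets $\phi_\omega(K_T)$, for $\omega\in\{0,1\}^T$, are the *depth-$T$ clusters* of $A$. They are *$\tau$-separated* if clusters with different words are at $\ell_\infty$-distance at least $\tau$.

The first lemma turns separation into amplification.

**Lemma 3.2 (Focusing).** *Suppose $T\ge1$ and the depth-$T$ clusters are $\tau$-separated, with $0<\tau\le1$. Let $\lambda\in(0,1)$ and $G>0$. One can append a coordinate of curvature $\lambda$ whose errors $h_t:\mathbb R^n\to\mathbb R$ satisfy*
$$h_T=G\quad\text{and}\quad(h_T-h_{T-1})\circ\phi_T=0\qquad\text{on }K_T.$$
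*The initial error $h_0$ is smooth, is constant on each cluster, and obeys*
$$\|h_0\|_{C^k}\le C_{n,k}\,\tau^{-k}\,G\big/(|M_\lambda|^T)_{00}.$$

Thus, at stage $T$, the new coordinate looks on $K_T$ like a fresh run of Nesterov's method started at distance $G$ from the optimum. The second lemma says that such runs produce separation.

**Lemma 3.3 (Separation of Nesterov's steps).** *Let $\beta\in(0,1]$, let $J\subset(0,1)$ be a nondegenerate compact interval, and put $r_J=\min_Jr$. There are $\lambda_1,\dots,\lambda_m\in J$ and $c,C>0$ such that every nonzero sequence $s\in\{-1,0,1\}^{\mathbb N}$, with first nonzero entry $s_t$, satisfies*
$$\max_{i\le m}\Big|\sum_{j\ge1}s_j\delta_j(\lambda_i)\Big|\ge c\,t^{-C}r_J^t.$$

We prove the theorem by alternating the two lemmas. Each round adds a fixed number of coordinates and makes the same separation last longer by a fixed factor.

*Proof of Theorem 3.1.* Since $\Gamma>1$, (5) gives $\beta>1/2$. Choose $\theta_0>\log(1/\rho)$ and $g$ such that
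$$\max\{(k-1)\theta_0,\ \log\gamma\}<g<\log\Gamma,$$
and set $\Delta=g-(k-1)\theta_0>0$.

Apply Lemma 3.3 to an interval in $[1/\kappa,1)$ on which $\Gamma(\lambda)>e^g$. This gives curvatures $\lambda_1,\dots,\lambda_m$. Write $\vec\delta_j=(\delta_j(\lambda_i))_{i\le m}$. For some $C_0>0$, whenever $s$ is first nonzero at $t$,
$$\Big\|\sum_js_j\vec\delta_j\Big\|_\infty\ge e^{-C_0t}.\tag{7}$$
The matrices $|M_{\lambda_i}|$ have positive entries, so the Perron–Frobenius theorem gives
$$(|M_{\lambda_i}|^T)_{00}\ge e^{gT}\qquad\text{for all }i\text{ and all large }T.\tag{8}$$

Call a pair of positive numbers $(\theta,\nu)$ *attainable* if there are a dimension $n$, curvatures in $[1/\kappa,1]$, and $\eta>0$ with the following property. For every large $T$, there are a smooth triangular $F_0$ on $\mathbb R^n$ and a box $A\subset[0,1]^n$ such that:

- $\|F_0-I\|_{C^k}\le e^{-\eta T}$;
- $\operatorname{vol}(A)\ge e^{-\nu T}$;
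- the depth-$T$ clusters of $A$ are $e^{-\theta T}$-separated.

Here $F_0$ and $A$ may depend on $T$. We will make $\theta$ and $\nu$ arbitrarily small.

**Claim 3.4.** *Some pair $(\theta_0,\nu_0)$ is attainable.*

*Proof.* Choose $\eta>0$ and an interval in $[1/\kappa,1)$ on which $r\ge e^{-\theta_0+2\eta}$. Let Lemma 3.3 supply $n$ curvatures from this interval. Take
$$F_0(x)=x+e^{-\eta T}(1,\dots,1),\qquad A=[0,e^{-\theta_0T}]^n.$$
Each $\phi_t$ is a translation, by $e^{-\eta T}\delta_t(\lambda)$ in a coordinate of curvature $\lambda$. If two finite words differ within their first $T$ positions, their translations differ by at least $cT^{-C}e^{(\eta-\theta_0)T}$. For large $T$ this exceeds $2e^{-\theta_0T}$. The claim follows with $\nu_0=n\theta_0$. ∎

**Claim 3.5.** *Let $a=\Delta/(8C_0)$. If $(\theta,\nu)$ is attainable and $\theta\le\theta_0$, then so is*
$$\Big(\frac{\theta}{1+a},\ \frac{\nu+m\max\{\theta-\Delta/4,\,0\}}{1+a}\Big).$$

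*Proof.* Given a large $T'$, put $T=\lceil T'/(1+2a)\rceil$ and $S=T'-T\le2aT$. Take the run and the box $A$ provided for depth $T$.

Use Lemma 3.2 to append $m$ coordinates $y\in\mathbb R^m$, with curvatures $\lambda_1,\dots,\lambda_m$ and
$$G=e^{(\Delta/2-\theta)T}.$$
Write $h_t:\mathbb R^n\to\mathbb R^m$ for their errors. By (8),
$$\|h_0\|_{C^k}\le Ce^{((k-1)\theta+\Delta/2-g)T}\le Ce^{-\Delta T/2}.$$
The enlarged initial error is therefore exponentially small in $T'$. The enlarged run has displacement maps
$$\tilde\phi_t(x,y)=\big(\phi_t(x),\ y+h_t(x)-h_{t-1}(\phi_t(x))\big).\tag{9}$$

*Stages after $T$.* Lemma 3.2, recursion (2), and the identity $K_t=K_{t+1}\cup\phi_{t+1}(K_{t+1})$ give, by induction on $j\ge0$,
$$\begin{pmatrix}h^i_{T+j}\\(h^i_{T+j}-h^i_{T+j-1})\circ\phi_{T+j}\end{pmatrix}=M_{\lambda_i}^j\begin{pmatrix}G\\0\end{pmatrix}\qquad\text{on }K_{T+j}.$$
For $j\ge1$ and $x\in K_{T+j}$, we have $\phi_{T+j}(x)\in K_{T+j-1}$. Hence $\tilde\phi_{T+j}$ shifts $y$ by exactly $G\vec\delta_j$.

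*Stages up to $T$.* Fix $\omega\in\{0,1\}^T$ and $x\in K_T$. Let $x_t=\phi_{t+1}^{\omega_{t+1}}\circ\cdots\circ\phi_T^{\omega_T}(x)$, with $x_T=x$. By (9), $\tilde\phi_\omega$ shifts $y$ by
$$b_\omega=\sum_{t=1}^T\omega_t\big(h_t(x_t)-h_{t-1}(x_{t-1})\big).$$
By (3), each coordinate of $h_t(x_t)$ is a fixed linear combination of values of $h_0$ at points $\phi_{\omega'}(x)$ with $\omega'\in\{0,1\}^T$. Since $h_0$ is constant on clusters, $b_\omega$ does not depend on $x\in K_T$.

*Separation.* Combining the two calculations, for $x\in A$ and any finite continuation $\sigma$ of $\omega$,
$$\tilde\phi_{\omega\sigma}(x,y)=\Big(\phi_{\omega\sigma}(x),\ y+b_\omega+G\sum_j\sigma_j\vec\delta_j\Big).$$
Set
$$R=e^{(\Delta/4-\theta)T}\le Ge^{-C_0S},\qquad w=\tfrac12\min\{1,R\},\qquad\tilde A=A\times[0,w]^m.$$

Consider the images of two points of $\tilde A$ under words $\omega\sigma$ and $\omega'\sigma'$ that differ within the first $T'$ positions. If $\omega\ne\omega'$, their $x$-components are at least $e^{-\theta T}$ apart. Otherwise $\sigma$ and $\sigma'$ differ within their first $S$ positions. By (7), the $y$-components are then at least $R-w\ge R/2$ apart, and $R/2\ge e^{-\theta T}$ for large $T$.

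The depth-$T'$ clusters of $\tilde A$ are thus $e^{-\theta T}$-separated. Moreover,
$$\operatorname{vol}(\tilde A)\ge2^{-m}\exp\big(-(\nu+m\max\{\theta-\Delta/4,0\})T\big).$$
Since $T/T'\to1/(1+2a)<1/(1+a)$, the claim follows. ∎

**Large error at a prescribed stage.** Start from Claim 3.4 and iterate Claim 3.5. The exponent $\theta$ decreases geometrically. Once $\theta\le\Delta/4$, so does $\nu$. After finitely many rounds, we have an attainable pair and a number $\zeta>0$ with
$$g-k\theta-\zeta-\nu/2>\log\gamma.\tag{10}$$

Let $n$ be the dimension for this pair. Append one more coordinate using Lemma 3.2, with curvature $\lambda_1$ and $G=e^{(g-k\theta-\zeta)T}$. For every large $T$, this gives a smooth triangular map $I+E_0^{(T)}$ on $\mathbb R^{n+1}$. The norm $\|E_0^{(T)}\|_{C^k}$ is exponentially small in $T$. At stage $T$, the last coordinate of the error equals $G$ on a subset of $[0,1]^{n+1}$ of volume at least $e^{-\nu T}$.

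**One starting point for all stages.** Choose smooth functions $\chi_T$ supported in $(\frac1{T+1},\frac1T)$, equal to $1$ on its middle third, with $\|\chi_T\|_{C^k}=O(T^{2k})$. Prepend two coordinates $u_1,u_2$ of curvatures $1$ and $1/\kappa$, and define
$$F_0(u_1,u_2,x)=\Big(u_1,\ u_2,\ x+\sum_{T\ge T_0}\chi_T(u_1)E_0^{(T)}(x)\Big).$$
The series converges absolutely in $C^k$. For large $T_0$, its norm is at most $\varepsilon$.

The errors in $u_1$ and $u_2$ stay zero, so each slice with fixed $(u_1,u_2)$ evolves on its own. Where $\chi_T(u_1)=1$, it follows the run built for stage $T$. The Gaussian density is bounded below on the unit cube. Hence, for a constant $c>0$ and all $T\ge T_0$,
$$\ell(F_T)\ge c\,T^{-2}e^{-\nu T}e^{2(g-k\theta-\zeta)T}.$$
By (10), this exceeds $\gamma^{2T}$ for all large $T$. ∎

**Key ingredients: focusing and separation.** It remains to prove the two lemmas.

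*Proof of Lemma 3.2.* Assign to the cluster of $\omega$ the value $G\operatorname{sign}(c_\omega)/(|M_\lambda|^T)_{00}$ if $\omega_T=0$, and the value $0$ if $\omega_T=1$. The open $\tau/2$-neighborhoods of the clusters are disjoint. Extend each value to the corresponding neighborhood, and use $0$ elsewhere.

Convolve this function with a fixed smooth probability density, rescaled to have support in $[-\tau/4,\tau/4]^n$. The result $h_0$ keeps the assigned values on the clusters and satisfies the stated bound. The identities on $K_T$ follow from (3) and (4). ∎

*Proof of Lemma 3.3.* Shrinking $J$ can only increase $r_J$, so we may assume that $z_+\ne z_-$ on $J$. Write $P_s(\lambda)=\sum_js_j\delta_j(\lambda)$.

Since $r<1$ on $(0,1]$, this series converges locally uniformly on a complex neighborhood of $(0,1]$, uniformly in $s$. Thus $P_s$ is analytic there and depends continuously on $s$ in the product topology. We find one finite set of curvatures for bounded $t$ and another for large $t$, and take their union.

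**Bounded $t$.** By the Cayley–Hamilton theorem, $\delta_j=-\lambda U_j(q)$, where
$$U_0=0,\qquad U_1=1,\qquad U_{j+1}=q\big((1+\beta)U_j-\beta U_{j-1}\big).$$
Induction gives, for $j\ge1$ and $q\to0$,
$$U_{2j}=j(1+\beta)(-\beta)^{j-1}q^j+O(q^{j+1}),\qquad U_{2j+1}=(-\beta)^jq^j+O(q^{j+1}).$$

If $s_1\ne0$, then $\sum_js_jU_j$ is nonzero at $q=0$. Otherwise, take the least $j$ with $(s_{2j},s_{2j+1})\ne(0,0)$. The coefficient of $q^j$ in the sum is
$$(-\beta)^{j-1}\big(j(1+\beta)s_{2j}-\beta s_{2j+1}\big),$$
which is nonzero because $j(1+\beta)>\beta>0$. In either case, $P_s$ does not vanish identically on $J$.

For any fixed $t_1$, the sequences with $t\le t_1$ form a compact set. Finitely many points of $J$ therefore give a uniform positive lower bound on $\max_i|P_s(\lambda_i)|$ for these sequences.

**Large $t$.** We have
$$P_s=-\frac{\lambda}{z_+-z_-}\big(z_+^tB(z_+)-z_-^tB(z_-)\big),\qquad B(z)=\sum_{j\ge0}s_{t+j}z^j.\tag{11}$$
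The series $B$ belongs to the compact family $\mathcal B$ of power series with coefficients in $\{-1,0,1\}$ and nonzero constant term. No member of $\mathcal B$ vanishes identically on the arc $z_+(J)$, which lies in the open unit disc.

By compactness, there are finitely many nondegenerate intervals $J_1,\dots,J_p\subset J$ and a constant $b>0$ with the following property. For every $B\in\mathcal B$, we have $|B(z_+)|\ge b$ throughout one of these intervals, which we call $J(B)$.

Suppose first that the eigenvalues are real on $J$, so that $0<z_-<z_+=r$. For large $t$, the first term of (11) dominates on $J(B)$, uniformly in $B$. One point from each $J_i$ then suffices.

Otherwise $z_\pm=re^{\pm i\vartheta}$, with $\cos\vartheta=(1+\beta)\sqrt q/(2\sqrt\beta)$. In particular, $\vartheta'>0$ on $J$. Equation (11) gives
$$|P_s|\ge c\,r_J^t\,|\Psi_{t,B}|,\qquad\Psi_{t,B}:=\operatorname{Im}\big(e^{it\vartheta}B(z_+)\big).$$

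On $J(B)$, the derivative of $\arg B(z_+)$ is bounded uniformly in $B$. So for some $t_1$ and all $t>t_1$, the phase $t\vartheta+\arg B(z_+)$ has derivative between two fixed positive multiples of $t$. The sine of this phase is at most $u/b$ in absolute value on $O(t)$ intervals, each of length $O(u/t)$. For $\lambda$ uniform in $J(B)$, it follows that
$$\Pr\big(|\Psi_{t,B}(\lambda)|\le u\big)\le C_1u\qquad(u>0),\tag{12}$$
with $C_1$ independent of $t$ and $B$.

Let $\bar r=\max_Jr<1$ and $u_N=\bar r^N/(1-\bar r)$. Truncating $B$ to its first $N\ge1$ terms changes $\Psi_{t,B}$ by at most $u_N$. There are at most $3^N$ truncations $B_N$, and all belong to $\mathcal B$.

Choose $m_0$ with $3\bar r^{m_0}\le1/2$, and sample $m_0$ independent uniform points from each $J_i$. Fix $t>t_1$ and $N$. By (12), the probability that some $B_N$ has $|\Psi_{t,B_N}|\le2u_N$ at every sampled point is at most
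$$3^N(2C_1u_N)^{m_0}\le C_2\,2^{-N}.$$
Take $N=N_t=N_0+\lceil2\log_2t\rceil$. For large $N_0$, these probabilities sum over $t$ to less than $1$. Hence there is one sample for which, for every $t>t_1$ and every $B\in\mathcal B$, some sampled point has
$$|\Psi_{t,B}|\ge u_{N_t}\ge c\,t^{-C}.$$
This proves the lemma. ∎

## 4 Sharpness of the threshold

We now show that the strict reverse of the condition in Theorem 3.1 guarantees local convergence. The maps in this section need not be triangular.

**Theorem 4.1.** *Let $k\ge1$ be an integer with $\Gamma\rho^{k-1}<1$, and let $\bar\rho>\rho$. For every $d$ and $H$, there are $\varepsilon,C>0$ such that every $C^k$ map $F_0$ with $\|F_0-I\|_{C^k}\le\varepsilon$ gives a well-defined run with*
$$\ell(F_T)\le C\bar\rho^{2T}\ell(F_0)\qquad\text{for all }T.$$

While the first derivative of the error is small, the error decays at rate about $\rho$ and its $k$th derivative grows at rate at most about $\Gamma$. Interpolation then keeps the first derivative small. We use the Landau–Kolmogorov inequality: if $u$ is $C^k$ on $\mathbb R^d$ and $[u]_0,[u]_k$ are finite, then
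$$[u]_j\le C_k\,[u]_0^{1-j/k}\,[u]_k^{j/k}\qquad(0\le j\le k).\tag{13}$$

**Fact 4.2.** *Suppose $E_{t-1}$ and $E_t$ have finite $C^k$ norms and $[E_{t-1}]_1,[E_t]_1\le\alpha\le1/2$. Then $F_{t-1}$ and $F_t$ are $C^k$ diffeomorphisms, and*
$$\|V_t(\phi_t(x))-V_t(x)\|\le4\alpha\|V_t(x)\|,\tag{14}$$
$$[V_t^i\circ\phi_t]_k\le[V_t^i]_k+C_{d,k}\,\alpha\big([E_t]_k+[E_{t-1}]_k\big).\tag{15}$$

*Proof.* The contraction principle and the inverse function theorem give $2$-Lipschitz $C^k$ inverses. Hence $\|\phi_t(x)-x\|\le2\|V_t(x)\|$. Since $V_t$ is $2\alpha$-Lipschitz, (14) follows. Also $[\phi_t-I]_1\le4\alpha$, which gives (15) for $k=1$.

Let $k\ge2$ and $b=[E_t]_k+[E_{t-1}]_k$. If $b=0$, both errors are bounded polynomials, hence constants, and there is nothing to prove. Otherwise, conjugate both maps by a dilation. This preserves $[\cdot]_1$ and multiplies both sides of (15) by the same factor, so we may assume $b=\alpha$.

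Applying (13) to the first derivatives shows that all derivatives of both errors of orders $1,\dots,k$ are $O(\alpha)$. Repeated differentiation of $\phi_t+E_{t-1}\circ\phi_t=I+E_t$ gives the same bound for $\phi_t-I$.

By the chain rule, every term of $D^k(V_t^i\circ\phi_t)-(D^kV_t^i)\circ\phi_t$ contains a derivative of $V_t^i$ and a derivative of $\phi_t-I$. This difference is therefore $O(\alpha^2)=O(\alpha b)$. ∎

*Proof of Theorem 4.1.* Decreasing $\bar\rho$ if necessary, choose $\Gamma<\Gamma_1<\bar\Gamma$ with $\bar\Gamma\bar\rho^{k-1}\le1$. Let $\mathbf M$ be block diagonal, with one block $M_\lambda$ for each coordinate.

Since its spectral radius is at most $\rho$, the matrix $\mathbf M$ has operator norm below $\bar\rho$ in some norm on $\mathbb R^{2d}$. The matrix $|\mathbf M|$ has operator norm at most $\Gamma_1$ in the coordinatewise monotone norm
$$\|u\|_*=\sum_{j\ge0}\Gamma_1^{-j}\big\||\mathbf M|^j|u|\big\|_1.$$

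Fix $\alpha$ small enough in terms of these norms. Suppose inductively that $[E_j]_1\le\alpha$ for all $j\le t$. By (2) and (14), each stage through $t+1$ multiplies the first norm of $(E^i(x),V^i(x))_{i\le d}$ by at most $\bar\rho$. By (2), (15) and $[E_{j-1}]_k\le[E_j]_k+[V_j]_k$, each such stage multiplies $\|([E^i]_k,[V^i]_k)_{i\le d}\|_*$ by at most $\bar\Gamma$. Thus
$$\|E_{t+1}(x)\|\le C\bar\rho^{t+1}\|E_0(x)\|,\qquad[E_{t+1}]_k\le C\bar\Gamma^{t+1}\varepsilon,\tag{16}$$
with $C$ independent of $t$ and $\varepsilon$. By (13),
$$[E_{t+1}]_1\le C'\varepsilon\,(\bar\Gamma\bar\rho^{k-1})^{(t+1)/k}\le C'\varepsilon.$$
Taking $\varepsilon\le\alpha/\max\{1,C'\}$ starts and closes the induction. Squaring and integrating the first bound in (16) proves the theorem. ∎

Call $\beta$ *$C^k$-safe* if, for every $d$ and $H$, the loss tends to zero from all starts in some $C^k$-neighborhood of the optimum. By Theorems 3.1 and 4.1, $\beta$ is safe for $k>k^*$ and unsafe for $1\le k<k^*$, where
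$$k^*=1+\frac{\log\Gamma}{\log(1/\rho)}.$$
A safe $\beta$ has worst-case local convergence exponent $\log(1/\rho)$. For comparison, zero initialization has exponent $(1+o(1))/\kappa$.

**Corollary 4.3.** *Let $c_*=\log\frac{1+\sqrt2}2=0.188\ldots$, and let $\kappa\to\infty$.*

1. *For $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, the threshold is $k^*=c_*\sqrt\kappa+O(1)$. For $\beta=1$, it is $k^*=2c_*\kappa+O(1)$. In both cases $\Gamma^2\to(3+2\sqrt2)/4=1.457\ldots$.*
2. *The supremum of $\log(1/\rho)$ over $C^k$-safe $\beta\in[0,1]$ equals*
$$\begin{cases}(2+o(1))/\kappa&\text{if }1\le k\le c\sqrt\kappa\text{ for a fixed }c<c_*,\\(1+o(1))/\sqrt\kappa&\text{if }k\ge c\sqrt\kappa\text{ for a fixed }c>c_*.\end{cases}$$

*Proof.* For $\beta=1$, we have $\Gamma(\lambda)=q+\sqrt{q\lambda}$. Its maximum is $e^{c_*}$, attained at $\lambda=(2-\sqrt2)/4>1/7$. Entrywise comparison with this case gives
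$$\beta e^{c_*}\le\Gamma\le e^{c_*}\qquad(\kappa\ge7).\tag{17}$$
The two choices of $\beta$ in part 1 have $\rho=1-1/\sqrt\kappa$ and $\rho=\sqrt{1-1/\kappa}$, respectively. Part 1 follows.

At $\lambda=1/\kappa$, the eigenvalues satisfy
$$(1-z_+)(1-z_-)=1/\kappa.\tag{18}$$
Hence $\rho\ge1-1/\sqrt\kappa$ for every $\beta$. Together with part 1, this proves the second case of part 2.

For the first case, take safe values of $\beta$ and pass to a subsequence on which $\beta\to\beta_\infty$. Theorem 3.1 requires
$$\log\Gamma\le(k-1)\log(1/\rho)\le c+o(1).$$
By (17), $\beta_\infty<1$. The eigenvalues in (18) then tend to $1$ and $\beta_\infty$, so
$$\log(1/\rho)=\frac{1+o(1)}{(1-\beta_\infty)\kappa}.$$

Since $k=O(\sqrt\kappa)$, the requirement improves to $\log\Gamma\le o(1)$. If $\beta_\infty>1/2$, a fixed $\lambda>0$ with $2\beta_\infty(1-\lambda)>1$ would give $\liminf\Gamma>1$, by the calculation behind (5). Thus $\beta_\infty\le1/2$, which gives the upper bound. Finally, $\beta=1/2$ is safe by (5) and Theorem 4.1, and it attains this bound. ∎

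For example, $\kappa=10^4$ with Nesterov's momentum gives $\rho=0.99$, $\Gamma\approx1.195$ and $k^*\approx18.7$. Closeness in $C^{19}$ guarantees acceleration, while closeness in $C^{18}$ permits exponential divergence.

## 5 Conclusions and Future Work

The local acceleration theorem of [AAKZ24] extends to nonlinear least-squares problems in all dimensions only if on the order of $\sqrt\kappa$ derivatives of the initial error are controlled. The obstruction does not appear in linear networks, whose higher derivatives vanish.

These are worst-case results about the functional model, in which blocks may be arbitrary functions. They do not assert that stacking diverges for transformers in practice. Our divergent examples also place small initial errors far from the origin, and they use a dimension that we have not estimated.

It remains open to find the threshold in a fixed dimension, to decide the boundary case $\Gamma\rho^{k-1}=1$, and to extend the threshold to time-varying momenta.
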